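\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}

\begin{document}

\title{The Accuracy/Efficiency Trade-Off for\\ Sequence Models of Unbounded Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decoding a sequence model by dynamic programming takes time exponential in its Markov order, yet cascades that filter by max-marginals often need only a few states at each order. We prove when this happens and when no algorithm can achieve it. We consider arbitrary sequence models of length $\ell$ and unbounded order, in which the labels before the last $r$ affect each local score by $O(r^{-\beta})$ and the unary scores carry independent noise of bounded density. We give a max-marginal cascade that always returns the best sequence. Its expected cost is linear in $\ell$ for $\beta>2$, polynomial for $\beta=2$, and $\exp(O(\ell^{1-\beta/2}))$ for $\beta<2$. The last bound is optimal among all algorithms that access the model by evaluating it. Below the threshold $\beta=2$, giving up accuracy buys very little. For $1<\beta<2$, recovering all but an $\epsilon$ fraction of the best sequence costs $\exp\exp(\epsilon^{-\Theta(1)})$ evaluations per position, so the best error attainable at polynomial cost is $(\log\log\ell)^{-\Theta(1)}$. For $\beta<1$, a small constant error already costs $\exp(\Theta(\ell^{1-\beta/2}))$.
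\end{abstract}

\section{Introduction}

Structured prediction involves a trade-off between the dependencies a model captures and the computation needed to use it. For sequences over $K$ labels, each additional label of context multiplies the size of the Viterbi table by $K$. If the local scores depend on the entire history, the table is as large as the output space.

In practice, however, very little of the table may be needed. The structured prediction cascades of \citet{weiss12} raise the Markov order one step at a time and discard $n$-grams with low max-marginals. In their handwriting experiments, the average number of surviving $n$-grams per position stays below $130$ at every order from one to six. Their theorems show that the accuracy and efficiency measured on a sample carry over to new inputs. They do not say when an accurate and efficient cascade exists, whether the order can be raised indefinitely, or how much computation is saved by tolerating errors.

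In this paper we answer these questions in terms of two properties of the scores. The first is the \emph{memory profile} $v_r$, which bounds the effect on one local score of everything before the last $r$ labels. The second is a bound $\phi$ on the density of independent noise in the unary scores. The noise can be weak, and it may come from the observations themselves. The model is otherwise arbitrary. It need not be stationary or normalized, and its short-range interactions can be far stronger than the noise. Table~\ref{tab:main} gives the answer for power-law memory.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
$v_r=Ar^{-\beta}$ & Exact decoding & Label error $\epsilon$\\
\hline
$\beta>2$ & $O(\ell)$ & $O(\ell)$, independently of $\epsilon$\\
$1<\beta<2$ & $\exp(\Theta(\ell^{1-\beta/2}))$ & $\ell\cdot\exp\exp(\epsilon^{-\Theta(1)})$\\
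$0<\beta<1$ & $\exp(\Theta(\ell^{1-\beta/2}))$ & $\exp(\Theta(\ell^{1-\beta/2}))$\\
\hline
\end{tabular}
\caption{Optimal expected number of model evaluations, for fixed $K\ge2$ and $A,\phi>0$, small $\epsilon$ and large $\ell$ (Theorems~\ref{thm:upper}--\ref{thm:approx-lower}). At $\beta=2$, exact decoding has polynomial cost.}
\label{tab:main}
\end{table}

Our contributions appear in the following order.
\begin{itemize}
\item Section~\ref{sec:cascade} describes a cascade over all Markov orders that never filters the best sequence.
\item Section~\ref{sec:efficiency} bounds its expected state space for every memory profile. The Markov order in the exponent of the Viterbi algorithm is replaced by the \emph{effective order} $\sum_r\min\{\ln K,\sqrt{K\phi v_r}\}$. We also give a lower bound for all algorithms.
\item Section~\ref{sec:tradeoff} treats approximate decoding. It shows that the dependence on the error is doubly exponential for $1<\beta<2$, and that small constant error is exponentially hard for $\beta<1$.
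\item Section~\ref{sec:applications} gives consequences for noisy observations and for models that forget exponentially fast.
\end{itemize}

\section{Related Work}

\paragraph{Cascades and exact search.} Max-marginal filtering at increasing Markov order is due to \citet{weiss10} and \citet{weiss12}, and \citet{rush12} applied it to parsing. Exact refinement methods include coarse-to-fine dynamic programming \citep{raphael01} and the OS$^*$ algorithm for high-order hidden Markov models \citep{dymetman12}. \citet{stahlberg19} use exact search for neural translation models. Speech decoders commonly combine beam pruning with the merging of hypotheses that share a suffix, at the price of exactness \citep[e.g.,][]{enarvi17}. Our filter is a safe version of these two heuristics, applied at every suffix length. Without assumptions, decoding autoregressive models is NP-hard \citep{chen18,pachet26}. We know of no earlier polynomial guarantee for exact decoding that assumes only decaying memory and unary noise.

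\paragraph{Inference beyond the worst case.} \citet{globerson14} recover planted labelings on grids, and \citet{lang21} analyze linear programming relaxations on noisy stable instances. Both concern pairwise models. Our noise model comes from smoothed analysis \citep{spielman04}. The closest results there are isolation lemmas \citep{mulmuley87,beier06} and the bound on undominated knapsack solutions of \citet{beier04}. A square-root exponent like ours appears in \citet{borst20}, who count the points of a random knapsack in order to analyze branch-and-bound. We need such a count for an arbitrary nonlinear score and for many tolerances at once.

\paragraph{Regeneration and disordered systems.} Summable memory is a classical condition for uniqueness of one-dimensional Gibbs states \citep{ruelle68}, and random fields are known to weaken the influence of boundaries \citep{aizenman90,dario21}. Our upper bound for approximate decoding adapts the barriers used to construct infinite Viterbi paths \citep{lember10}. Our lower bounds borrow the nested Poisson processes of \citet{ruelle87}, the max-of-sums recursion on hierarchical lattices \citep{derrida89}, and code concatenation \citep{forney66}.

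\section{A Cascade of Unbounded Order}
\label{sec:cascade}

We fix the input and omit it from the notation. Outputs are sequences $y\in[K]^\ell$, and the score of a prefix $w\in[K]^t$ is
\begin{equation}
\theta_t(w)=\sum_{i=1}^t\big(f_i(w_{1:i})+\xi_i(w_i)\big).
\end{equation}
We write $\theta=\theta_\ell$.

\begin{defn}[Memory profile]
A nonincreasing sequence $v_1\ge v_2\ge\dots\ge0$ is a memory profile of $f$ if $|f_i(w)-f_i(w')|\le v_r$ whenever $w,w'\in[K]^i$ share their last $r$ labels.
\end{defn}

\begin{defn}[Smooth model]
A $(v,\phi)$-model consists of fixed real functions $f_1,\dots,f_\ell$ with memory profile $v$, together with independent random variables $\xi_i(a)$, $i\in[\ell]$, $a\in[K]$, each with a density bounded by $\phi$.
\end{defn}

The maximizer $y^\star$ of $\theta$ is almost surely unique. A decoder, possibly randomized, knows $v$ and $\phi$, sees $\xi$, and may \emph{evaluate} any $f_i(w)$ at unit cost. A Markov model of order $d$ has $v_r=0$ for $r>d$. Table~\ref{tab:notation} collects the notation.

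\begin{table}[t]
\centering
\begin{tabular}{|cl|}
\hline
Symbol & Meaning\\
\hline
$\ell$, $K$ & sequence length, number of labels\\
$v_r$, $\phi$ & memory profile, bound on the noise densities\\
$\theta_t(w)$ & score of a prefix $w$ of length $t$\\
$\theta_t^\star(u)$, $\tau_t(u)$ & max-marginal and threshold of an $r$-gram $u$ ending at $t$\\
$\Delta_r$ & tolerance at order $r$\\
$\cS_t$ & prefixes of length $t$ that survive filtering\\
\hline
\end{tabular}
\caption{Notation.}
\label{tab:notation}
\end{table}

\subsection{Safe filtering}

If two prefixes share their last $r$ labels, a common continuation can change the difference of their scores by at most
\[
\Delta_r=\sum_{r<s<\ell}v_s .
\]
We say that $w'\in[K]^t$ \emph{dominates} $w\in[K]^t$ if, for some $r\ge0$, they share their last $r$ labels and $\theta_t(w')>\theta_t(w)+\Delta_r$. Let $\cS_t$ be the set of undominated prefixes of length $t$.

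\begin{lem}[Exact Filtering]
\label{lem:safe}
Every prefix of a maximizer of $\theta$ is undominated. Moreover, $\cS_t$ consists exactly of those members of $\cS_{t-1}\times[K]$ that no member of $\cS_{t-1}\times[K]$ dominates.
\end{lem}
\begin{proof}
Suppose $w'$ dominates $w$ with a common suffix of length $r<t<\ell$. For any label $a$, the prefixes $w'a$ and $wa$ share $r+1$ labels, and the score of the first exceeds that of the second by more than $\Delta_r-v_{r+1}=\Delta_{r+1}$. So extensions of dominated prefixes are dominated. This proves the first claim and the inclusion $\cS_t\subseteq\cS_{t-1}\times[K]$. Domination is irreflexive, and it is transitive because $\Delta_{\min(r,r')}\le\Delta_r+\Delta_{r'}$. Hence every dominated prefix is dominated by a member of $\cS_t$, which proves the second claim.
\end{proof}

\subsection{Inference with max-marginals}

Call the members of $\cS_{t-1}\times[K]$ \emph{candidates}. For a suffix $u$ of a candidate, define
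\begin{equation}
\theta_t^\star(u)=\max_{\text{candidates $w$ ending in }u}\theta_t(w),
\qquad
\tau_t(u)=\max_{\text{suffixes $u'$ of }u}\big(\theta_t^\star(u')-\Delta_{|u'|}\big),
\end{equation}
where $u'$ may be empty. Level $r$ of the cascade removes each $r$-gram $u$ with $\theta_t^\star(u)<\tau_t(u)$, together with all candidates that end in it. As $u$ grows to the left, $\theta_t^\star(u)$ cannot increase and $\tau_t(u)$ cannot decrease. So a candidate $w$ passes all levels exactly when $\theta_t(w)\ge\tau_t(w)$, that is, when no candidate dominates it. By Lemma~\ref{lem:safe}, Algorithm~\ref{alg:cascade} computes the sets $\cS_t$ and returns $y^\star$.

\begin{algorithm}[t]
\caption{Exact decoding with a cascade of unbounded order.}
\label{alg:cascade}
\begin{algorithmic}
\STATE Let $\cS_0$ contain only the empty prefix.
\FOR{$t=1$ {\bfseries to} $\ell$}
\STATE Evaluate $f_t$ on $\cS_{t-1}\times[K]$ and compute the scores $\theta_t$.
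\STATE In order of increasing length, remove the suffixes $u$ with $\theta_t^\star(u)<\tau_t(u)$.
\STATE Let $\cS_t$ be the remaining candidates.
\ENDFOR
\STATE Return the highest scoring member of $\cS_\ell$.
\end{algorithmic}
\end{algorithm}

All levels at position $t$ together take $O(K|\cS_{t-1}|)$ operations. Store the reversed prefixes in a compressed trie whose nodes record their depths and whose leaves hold back-pointers. The trie of the candidates consists of $K$ copies of the previous trie below a new root. An upward pass computes $\theta_t^\star$ and a downward pass computes $\tau_t$. A suffix inside a compressed edge can be skipped, since the lower end of that edge has the same max-marginal and no larger tolerance.

\section{Efficiency Analysis}
\label{sec:efficiency}

We now bound the state space of the cascade. The proofs of all theorems are in Appendix~\ref{sec:proofs}.

\begin{defn}[Effective order]
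The upper and lower effective orders are
\[
d^+=\sum_{1\le r<\ell}\min\Big\{\ln K,\sqrt{K\phi v_r}\Big\},
\qquad
d^-=\max_{1\le r<\ell}\;r\min\Big\{1,\sqrt{\phi v_r}\Big\}.
\]
\end{defn}

\begin{thm}
\label{thm:upper}
For every $(v,\phi)$-model and every $t$, we have $\bbE|\cS_t|\le e^{28d^+}$. Hence Algorithm~\ref{alg:cascade} returns $y^\star$ using $O(K\ell e^{28d^+})$ expected evaluations and other operations.
\end{thm}

For a Markov model of order $d$ the bound is $K^{O(d)}$, however strong the interactions are. If $\sum_r\sqrt{v_r}<\infty$, the expected number of survivors is bounded independently of $\ell$, even though every local score may depend on the whole history. For $v_r=Ar^{-\beta}$, the quantity $d^+$ is $O(1)$, $O(\log\ell)$ or $O(\ell^{1-\beta/2})$ when $\beta>2$, $\beta=2$ or $\beta<2$, respectively.

For Gumbel, Laplace or exponential noise, the dependence on $K$ can be removed. The argument is the translation used in the analysis of perturbed leaders \citep{kalai05}.

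\begin{prop}[Large Label Sets]
\label{prop:large}
Suppose that every noise density $p$ satisfies $p(x+h)\ge e^{-\lambda h}p(x)$ for all $x\in\reals$ and $h\ge0$. Then $\bbE|\cS_t|\le\exp(\lambda\sum_{r<\ell}rv_r)$.
\end{prop}
\begin{proof}
Fix $w$, and increase each $\xi_i(w_i)$ by $\Delta_{t-i}$. Suppose $w\in\cS_t$ before this change. A competitor whose last disagreement with $w$ is at position $i$ was ahead of $w$ by at most $\Delta_{t-i}$, so $w$ maximizes $\theta_t$ afterwards. The density condition gives
$\Pr[w\text{ maximizes }\theta_t]\ge e^{-\lambda\sum_{r\ge0}\Delta_r}\Pr[w\in\cS_t]$.
Sum over $w$, and use $\sum_{r\ge0}\Delta_r=\sum_{r<\ell}rv_r$.
\end{proof}

The square root in Theorem~\ref{thm:upper} cannot be improved by any algorithm.

\begin{thm}
\label{thm:lower}
Let $K\ge2$, and let the noise be uniform on $[0,1/\phi]$.
\begin{enumerate}
\item[(a)] There are absolute constants $c,d_0>0$ such that the following holds whenever $d^-\ge d_0$. A decoder that finds $y^\star$ with probability at least $2/3$ for every $f$ with profile $v$ makes at least $e^{cd^-}$ expected evaluations on some such $f$.
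\item[(b)] Fix $v_r=Ar^{-\beta}$ with $A>0$ and $0<\beta<2$, and let the $f_i$ be given as circuits. If a randomized polynomial-time algorithm, reading the binary digits of the noise, finds $y^\star$ with probability at least $2/3$ for every such $f$, then $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{thm}

For every profile, $d^+\le\sqrt K(1+\ln\ell)\,d^-$. For power laws with $\beta<2$, both quantities are $\Theta(\ell^{1-\beta/2})$. This gives the exact decoding column of Table~\ref{tab:main}.

\section{Trading Accuracy for Efficiency}
\label{sec:tradeoff}

A cascade is normally tuned to be as fast as possible subject to a tolerance on its errors. We now study this trade-off over all decoders, counting only the error due to inference.

\begin{defn}[Cost of accuracy]
A decoder has error $\epsilon$ if, on every $(v,\phi)$-model of length $\ell$, its output differs from $y^\star$ in at most $\epsilon\ell$ positions in expectation. Let $Q_\epsilon(\ell)$ be the infimum, over such decoders, of the worst-case expected number of evaluations.
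\end{defn}

When the memory is summable, any fixed error can be reached at linear cost.

\begin{thm}
\label{thm:approx-upper}
Suppose $\sum_rv_r<\infty$. For every $\epsilon\in(0,1)$ there is an integer $D$, independent of $\ell$, such that Viterbi decoding with each $f_i$ truncated to its last $D$ labels has error $\epsilon$. If $v_r=Ar^{-\beta}$ with $\beta>1$, then for a constant $C=C(K,A,\phi,\beta)$,
\[
Q_\epsilon(\ell)\le\ell\cdot\exp\exp\big(C\epsilon^{-1/(\beta-1)}\big).
\]
\end{thm}

Truncation changes the \emph{score} by only $v_D$ per position, so one might expect $D=\mathrm{poly}(1/\epsilon)$ to suffice for the \emph{labels}. Our last theorem shows that this is false below the threshold, and that no other method avoids the second exponential.

\begin{thm}
\label{thm:approx-lower}
Fix $K\ge2$, $A,\phi>0$ and $v_r=Ar^{-\beta}$. In each case below there are constants $c,\epsilon_0>0$ depending only on these parameters.
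\begin{enumerate}
\item[(a)] If $1<\beta<2$, then for all $\epsilon\in(0,\epsilon_0]$ and $\ell\ge e^{1/\epsilon}$,
\[
Q_\epsilon(\ell)\ge\ell\cdot\exp\exp\big(c\,\epsilon^{-(2-\beta)/13}\big).
\]
\item[(b)] If $0<\beta<1$, then $Q_{\epsilon_0}(\ell)\ge\exp(c\,\ell^{1-\beta/2})$ for all large $\ell$.
\end{enumerate}
\end{thm}

Together with $Q_\epsilon\le Q_0$, these theorems complete Table~\ref{tab:main}. They show that the transition at $\beta=2$ is abrupt. Fix a budget of $\ell^p$ evaluations with $p>1$. For $\beta>2$ and large $\ell$, this budget suffices for error zero. For $1<\beta<2$, the smallest attainable error lies between two negative powers of $\log\log\ell$.

The main step in part (a) is a model whose interactions have range $O(b)$ and which has two nearly tied solutions that disagree in every block of $b$ labels, over $\exp(b^{\Omega(1)})$ consecutive blocks. The noise in those blocks does not accumulate in the difference of the two scores. Very weak interactions of very high order can then decide which solution wins, and these interactions are hard to search.

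\section{Applications}
\label{sec:applications}

\paragraph{Noisy observations.} Let an arbitrary sequence $y^\circ$ be observed as $x_i=e_{y_i^\circ}+\sigma g_i$, where $e_a$ is a standard basis vector of $\reals^K$ and the $g_i$ are independent standard Gaussian vectors. Decode with any prior whose log-conditionals $f_i=\ln p(y_i\mid y_{1:i-1})$ have profile $v$. Up to a constant, the log-likelihood of label $a$ is $\xi_i(a)=x_{i,a}/\sigma^2$. These variables are independent, with densities at most $\sigma/\sqrt{2\pi}$. If $\sum_r\sqrt{v_r}<\infty$, Theorem~\ref{thm:upper} gives the exact posterior mode at expected linear cost, for every fixed $\sigma>0$. No artificial perturbation is added, and the prior need not be correct.

\paragraph{Exponential forgetting.} If $v_r=A\rho^r$ with $\rho<1$, then $d^+=O(\log(2+A\phi))$ for fixed $K$ and $\rho$. The expected cost is therefore $\ell\cdot\mathrm{poly}(2+A\phi)$, so noise of inverse polynomial size is enough for exact decoding at polynomial cost. This covers recurrent models with a bounded state space, a uniformly contracting update and a Lipschitz score.

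\section{Conclusion}

We showed that a max-marginal cascade can raise the Markov order without limit, make no inference errors, and keep a bounded expected number of states, provided that memory decays like $r^{-\beta}$ with $\beta>2$. For slower power laws the same cascade is optimal up to a constant factor in the exponent. Tolerating a small label error then leads to a cost that is doubly exponential in a power of $1/\epsilon$ when $1<\beta<2$, and it saves at most a constant factor in the exponent when $\beta<1$.

We have not determined the optimal polynomial at $\beta=2$, the cost of constant error at $\beta=1$, or the exact power of $1/\epsilon$ for $1<\beta<2$. The cascade also needs a valid upper bound on the memory profile. Since $d^+$ depends only on that bound, it is a natural quantity to constrain when learning a model that must be decoded exactly.

\appendix

\section{Proofs of Theorems~\ref{thm:upper}--\ref{thm:approx-lower}}
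\label{sec:proofs}

We start with two known results. A family $V\subseteq\{0,1\}^n$ \emph{shatters} $S\subseteq[n]$ if every pattern in $\{0,1\}^S$ is the restriction of a member of $V$.

\begin{lem}[\citealp{pajor85}]
\label{lem:pajor}
Every $V\subseteq\{0,1\}^n$ shatters at least $|V|$ sets, counting the empty set.
\end{lem}

\begin{lem}[Poisson Race; see \citealp{maddison14}]
\label{lem:race}
Let $P_1<P_2<\cdots$ be the arrival times of a unit-rate Poisson process, with independent marks $\zeta_j$ of law $\pi$. Let $s>0$, and let $X$ be a real function with $\mu=s\ln\bbE_\pi e^{X/s}<\infty$. Then
\[
\max_j\big(X(\zeta_j)-s\ln P_j\big)=\mu-s\ln T,
\]
where $T$ is standard exponential. The winning mark is independent of $T$ and has law $e^{(X-\mu)/s}\,d\pi$.
\end{lem}

Indeed, the map $(t,\zeta)\mapsto(te^{-(X(\zeta)-\mu)/s},\zeta)$ produces a unit-rate Poisson process whose marks have the tilted law, and $T$ is its first arrival.

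\subsection{Proof of Theorem~\ref{thm:upper}}

We count nearly optimal solutions when the tolerance depends on where the first disagreement occurs.

\begin{lem}[Nested Counting]
\label{lem:count}
Let $Z_j\subseteq\{0,1\}^{n_j}$ and $\delta_j\ge0$ for $j=1,\dots,J$. Let $G\subseteq Z_1\times\dots\times Z_J$ and $g:G\to\reals$ be arbitrary. Put $H(z)=g(z)+\ip{\eta}{z}$, where the coordinates of $\eta$ are independent with densities at most $\phi$. Call $z\in G$ \emph{admissible} if, for every $j$, we have $H(z)\ge H(z')-\delta_j$ for all $z'\in G$ that agree with $z$ on the first $j-1$ blocks. The expected number of admissible points is at most
\[
\prod_{j=1}^J\min\Big\{|Z_j|,\ \exp\big(4\sqrt{n_j\phi\delta_j}\big)\Big\}.
\]
\end{lem}
\begin{proof}
We use induction on $J$. The case $J=0$ is trivial. Let $M$ be the product of the first $J-1$ factors. Write $z=(u,w)$ with $w\in Z_J$, and let $\eta'$ be the last block of $\eta$. For $S\subseteq[n_J]$, define a problem with $J-1$ blocks by
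\[
g^S(u)=\max\{g(u,w)+\ip{\eta'}{w}:(u,w)\in G,\ w_S=0\},
\]
on those $u$ for which this set is nonempty. Let $H^S$ be its perturbed score, and let $\mathcal A^S$ be its admissible set for the tolerances $\delta_1,\dots,\delta_{J-1}$. The set $\mathcal A^S$ does not depend on $\eta'_S$. Conditioning on $\eta'$ and using the induction hypothesis gives $\bbE|\mathcal A^S|\le M$.

If $(u,w)$ is admissible and $w_S=0$, then $u\in\mathcal A^S$. To see this, let $j<J$, let $u'$ agree with $u$ on the first $j-1$ blocks, and let $w'$ attain $g^S(u')$. Then
\[
H^S(u)\ge H(u,w)\ge H(u',w')-\delta_j=H^S(u')-\delta_j .
\]
Taking $S=\emptyset$ proves the bound $M|Z_J|$.

For the other bound, let $V_u=\{w:(u,w)\text{ is admissible}\}$, and suppose $V_u$ shatters $S$. Then $u\in\mathcal A^S$ by the previous paragraph. For $\pi\in\{0,1\}^S$, let $h(\pi)$ be the maximum of $g(u,w)+\sum_{i\notin S}\eta'_iw_i$ over $(u,w)\in G$ with $w_S=\pi$. By admissibility for $j=J$, the vector $\eta'_S$ lies in
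\[
B=\{x\in\reals^S:\text{ the numbers }h(\pi)+\ip{x}{\pi}\text{ are finite and pairwise within }\delta_J\}.
\]
This set does not depend on $\eta'_S$. Given $x,x'\in B$, let $\pi_i=\ind{x_i>x'_i}$ and let $\bar\pi$ be the complementary pattern. Subtracting the constraints on the pair $\pi,\bar\pi$ at $x$ and at $x'$ gives
$\|x-x'\|_1=\ip{x-x'}{\pi-\bar\pi}\le2\delta_J$.
So $B$ lies in an $\ell_1$ ball of radius $2\delta_J$, and its volume is at most $(4\delta_J)^{|S|}/|S|!$. Conditioning on everything except $\eta'_S$, we obtain
\[
\Pr[V_u\text{ shatters }S]\le\Pr[u\in\mathcal A^S]\,\frac{(4\phi\delta_J)^{|S|}}{|S|!}.
\]
Sum over $u$ and $S$, and apply Lemma~\ref{lem:pajor}:
\[
\bbE\sum_u|V_u|\le M\sum_{s\ge0}\binom{n_J}{s}\frac{(4\phi\delta_J)^s}{s!}
\le M\Big(\sum_{s\ge0}\frac{(2\sqrt{n_J\phi\delta_J})^s}{s!}\Big)^2
=Me^{4\sqrt{n_J\phi\delta_J}}.\qedhere
\]
\end{proof}

To prove the theorem, condition on all $\xi_i(1)$. Encode each label by its indicators of $2,\dots,K$. The corresponding coefficients $\xi_i(a)-\xi_i(1)$ are now independent, with densities at most $\phi$. Divide the positions $t,t-1,\dots,1$, in this order, into blocks of lengths $2^j$ for $j=0,1,\dots$, the last of which may be shorter. Two prefixes that agree on the blocks before block $j$ share their last $2^j-1$ labels. So every member of $\cS_t$ is admissible for the tolerances
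\[
\delta_j=\Delta_{2^j-1}\le\sum_{k\ge j}2^kv_{2^k},
\]
where all sums over $k$ are restricted to $2^k<\ell$. Also $n_j\le K2^j$ and $|Z_j|\le K^{2^j}$.

Put $q_r=\min\{\ln K,\sqrt{K\phi v_r}\}$. The logarithm of the factor for block $j$ in Lemma~\ref{lem:count} is at most
\[
\min\Big\{2^j\ln K,\ 4\sum_{k\ge j}2^{(j+k)/2}\sqrt{K\phi v_{2^k}}\Big\}\le4\sum_{k\ge j}2^{(j+k)/2}q_{2^k}.
\]
Here we use the first entry of the minimum if some $q_{2^k}$ in the sum equals $\ln K$, and the second entry otherwise. Since $q_r$ is nonincreasing, the sum over $j$ is at most
\[
\frac{4}{1-2^{-1/2}}\sum_k2^kq_{2^k}\le\frac{8}{1-2^{-1/2}}\sum_{r<\ell}q_r\le28d^+ .
\]
This proves Theorem~\ref{thm:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:exact-lower}

We use the following conventions in all lower bounds. Multiplying the scores by $\phi$, we assume $\phi=1$ and take the noise uniform on $[0,1]$. We also assume that the labels are $0$ and $1$. Any further labels can be given a prohibitive unary penalty and be read as $0$ by all other terms, which preserves the profile. Up to a constant, the noise contributes $\ip{\eta}{y}$, where $\eta_i=\xi_i(1)-\xi_i(0)$. We have $|\eta_i|\le1$, and $\Pr[|\eta_i|\le x]\ge x$ for $x\in[0,1]$. We draw $f$ at random, independently of the noise, and bound the average cost, which is at most the worst-case cost.

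A \emph{$q$-sparse set} contains each binary string of a given length independently with probability $2^{-q/2}$.

\begin{lem}[Near Ties]
\label{lem:ties}
Let $0<\omega\le n$ and $q=\lfloor\sqrt{n\omega}/2\rfloor$. Except with probability $e^{-q/4}$, at least $2^q$ strings $y\in\{0,1\}^n$ have $\ip{\eta}{y}$ within $\omega/2$ of its maximum. Except with probability $2e^{-q/4}$, an independent $q$-sparse set contains such a string.
\end{lem}
\begin{proof}
The number of coordinates with $|\eta_i|\le\sqrt{\omega/n}$ is binomial with mean at least $2q$. By the Chernoff bound it is at least $q$, except with probability $e^{-q/4}$. Flipping any subset of $q$ such coordinates in the maximizer costs at most $\omega/2$. The sparse set misses these $2^q$ strings with probability at most $\exp(-2^{q/2})\le e^{-q/4}$.
\end{proof}

For part (a), let $r$ attain $d^-$, and put $n=\lfloor r/2\rfloor$ and $\omega=n\min\{1,v_r\}$. Then $q\ge\lfloor d^-/6\rfloor$. Draw a $q$-sparse set $\cN\subseteq\{0,1\}^n$. Set $f_i=(\omega/n)\ind{y_{1:n}\in\cN}$ for $n<i\le2n$, and $f_i=0$ otherwise. This has profile $v$, since $\omega/n\le v_s$ for all $s\le2n$.

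By Lemma~\ref{lem:ties}, $y^\star_{1:n}\in\cN$ except with probability $2e^{-q/4}$. Let the decoder make one extra evaluation to test its own output. Each evaluation tests at most one string for membership, and a string not tested before is a member with probability $2^{-q/2}$, whatever the history. If $Q$ is the expected number of evaluations, then $2^{-q/2}(Q+1)\ge2/3-2e^{-q/4}$. This proves (a).

For part (b), let $\psi$ be a formula in $u$ variables. Use the same construction with $r=\ell=2n$ and with $\omega$ rounded down, by a factor of at most two, to a rational number. Since $q=\Omega(n^{1-\beta/2})$, we can choose $n=\mathrm{poly}(u)$ with $q\ge u+20$. Replace $\cN$ by $\{y:\psi(h(y))=1\}$, where $h:\mathbb F_2^n\to\mathbb F_2^u$ is a uniformly random affine map. The values of $h$ are pairwise independent. By Chebyshev's inequality, the $2^q$ strings of Lemma~\ref{lem:ties} include a preimage of any fixed assignment, except with probability $2^{u-q}$. If $\psi$ is satisfiable, applying $h$ to the first half of the decoder's output therefore gives a satisfying assignment with probability at least $2/3-e^{-5}-2^{-20}>1/2$. The assignment can be checked, so $\mathrm{SAT}\in\mathrm{RP}$.\qed

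\subsection{Proof of Theorem~\ref{thm:approx-upper}}

Let $B_r=\sum_{s>r}v_s$ and $B=B_0$. Choose $r\ge1$ with $4K^2\phi B_r\le\epsilon/4$, and set
\[
n=r(\lfloor24\phi B\rfloor+1),\qquad m=\lceil2^{(K+1)n}\ln(4/\epsilon)\rceil,\qquad L=2mn+1 .
\]
Choose $D\ge n$ with $2K^2\phi Lv_D\le\epsilon/4$. Let $\bar f_i(w)$ be the value of $f_i$ after all but the last $D$ labels of $w$ are replaced by $1$. Then $\bar f$ has profile $v$, and $|f_i-\bar f_i|\le v_D$. The Viterbi algorithm finds the maximizer $\bar y$ of the resulting score $\bar\theta$ with at most $\ell K^D$ evaluations. Write $y=y^\star$. We show that $\Pr[y_i\ne\bar y_i]\le\epsilon$ for each $i$.

\paragraph{Windows that force agreement.} For a window $W=\{p+1,\dots,p+n\}$ and $w\in[K]^n$, define
\[
\theta_W(w)=\sum_{j=1}^n\big(f_{p+j}(1^pw_{1:j})+\xi_{p+j}(w_j)\big).
\]
In either model, the terms at positions in $W$ sum to within $B$ of $\theta_W$. Changing the labels in $W$ changes the later terms by at most $B$ in total. By optimality, both $y_W$ and $\bar y_W$ therefore score within $3B$ of $\max\theta_W$.

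Let $w^\circ$ maximize $\theta_W$ when every noise variable is set to its median. Call $W$ an \emph{anchor} if, at each of its positions, the noise of the label chosen by $w^\circ$ exceeds its median by at least $1/(4\phi)$ and the other noise variables are at most their medians. This event depends only on the noise in $W$ and has probability at least $2^{-(K+1)n}$. In an anchor, a string at Hamming distance $h$ from $w^\circ$ scores at least $h/(4\phi)$ below $w^\circ$. So $y_W$ and $\bar y_W$ are each within distance $12\phi B$ of $w^\circ$. By the choice of $n$, they agree on $r$ consecutive positions.

On each side of $i$, divide the nearest $mn$ positions into $m$ windows, unless the sequence ends first. Except with probability $\epsilon/2$, on each side we meet an anchor or the end of the sequence. In that case there is an interval $I\ni i$ of length at most $L$ with two properties. First, $I$ starts at $1$, or $y$ and $\bar y$ agree on the $r$ positions before it. Second, $I$ ends at $\ell$, or they agree on its last $r$ positions.

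\paragraph{Exchanging the labels on $I$.} Let $z$ equal $\bar y$ on $I$ and $y$ elsewhere. Let $\bar z$ equal $y$ on $I$ and $\bar y$ elsewhere. Write $\Sigma$ and $\bar\Sigma$ for the sums of the terms of $\theta$ and $\bar\theta$ at positions in $I$. The agreements at the two ends give
\begin{align*}
\theta(z)-\theta(y)&\ge\Sigma(\bar y)-\Sigma(y)-2B_r,\\
0\ge\bar\theta(\bar z)-\bar\theta(\bar y)&\ge\bar\Sigma(y)-\bar\Sigma(\bar y)-2B_r .
\end{align*}
Since $|\Sigma-\bar\Sigma|\le Lv_D$, we get $\theta(z)\ge\theta(y)-g$, where $g=4B_r+2Lv_D$.

If $y_i\ne\bar y_i$, two different labels at position $i$ thus have max-marginals under $\theta$ within $g$ of each other. For fixed labels $a\ne a'$, the difference of their max-marginals is $\xi_i(a)$ plus a quantity independent of $\xi_i(a)$. So some pair is this close with probability at most $\binom K2\cdot2\phi g\le\epsilon/2$. This proves the error bound.

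For a power law we may take $r=O(\epsilon^{-1/(\beta-1)})$. Then $L$ and $D$ are $\exp(O(\epsilon^{-1/(\beta-1)}))$, which gives the bound on $Q_\epsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:approx-lower}}

We keep the conventions of Appendix~\ref{sec:exact-lower}, so $A$ now stands for $\phi A$. We first reduce the theorem to building a model with two distant, nearly tied sets of solutions. We then give one construction for each range of $\beta$.

\subsubsection{From amplifiers to lower bounds}

Put $\kappa=\min\{1,A(1-2^{-\beta})6^{-\beta}\}$. For $h$ dividing $n$, a \emph{layer of scale $h$} on $\{0,1\}^n$ is a sum $\sum_{j=1}^{n/h}g_j$, in which $g_j$ depends only on coordinates in $((j-2)h,jh]$ and has oscillation $\max g_j-\min g_j\le\kappa h^{1-\beta}$. A \emph{layered score} is a sum of layers whose scales at least double from one layer to the next.

\begin{defn}[Amplifier]
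Let $D$ divide $n$. An $(n,D,\delta,\sigma)$-amplifier is a random triple $(F,C_0,C_1)$, independent of $\eta$, in which $F$ is a layered score and $C_0,C_1\subseteq\{0,1\}^n$, such that:
\begin{enumerate}
\item[(i)] A string in $C_0$ and a string in $C_1$ differ in at least $\delta n$ coordinates, and they differ in each of the $n/D$ consecutive segments of length $D$.
\item[(ii)] Let $V_0$, $V_1$ and $V_\perp$ be the maxima of $F(y)+\ip{\eta}{y}$ over $C_0$, over $C_1$ and over all other strings. With probability at least $0.9$ over the triple and $\eta$, both sets are nonempty, $|V_0-V_1|<\sigma$, and $V_\perp<\min\{V_0,V_1\}-\sigma$.
\item[(iii)] The number $\omega=2\sigma D/n$ satisfies $\omega\le\kappa D^{1-\beta}$.
\end{enumerate}
\end{defn}

\begin{lem}
\label{lem:reduction}
Suppose such an amplifier exists, and that $q=\lfloor\sqrt{D\omega}/2\rfloor$ satisfies $2(n/D)e^{-q/4}\le0.1$. Then $Q_{\delta/100}(\ell)\ge2^{q/2}\ell/(40n)$ for all $\ell\ge4n$.
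\end{lem}
\begin{proof}
We first describe a model on $4n$ positions. The first $2n$ positions interleave two strings $y,y'\in\{0,1\}^n$, and the other labels affect only the noise. Draw an amplifier, a uniform bit $z$, and a $q$-sparse set $\cN_j\subseteq\{0,1\}^D$ for each segment $j$, all independently. The score is $F(y)$ plus a reward for each segment. The reward for segment $j$ is $\omega$ if $y'$ restricts to a member of $\cN_j$ there and $y$ agrees there with some string of $C_z$. Otherwise it is zero. By (iii), the rewards satisfy the oscillation bound for a layer of scale $D$.

Divide the $j$th term of each layer of scale $h$, including the reward layer, equally among the $f_i$ with $2jh<i\le2(j+1)h$. Each $f_i$ receives at most one share per layer. That share has oscillation at most $\kappa h^{-\beta}/2$ and depends only on the last $6h$ labels. For two prefixes sharing their last $r$ labels, only scales $h>r/6$ matter, so $f_i$ differs by at most
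\[
\frac\kappa2\Big(\frac6r\Big)^\beta\Big(\frac1{1-2^{-\beta}}+1\Big)\le Ar^{-\beta}.
\]
Thus the model has the required profile.

Since $\omega\le D$, Lemma~\ref{lem:ties} applies to each segment of $y'$. With probability at least $0.8$, property (ii) holds and each $\cN_j$ contains a string within $\omega/2$ of the best noise score of its segment. Measure the noise score of $y'$ relative to its maximum. On this event, solutions with $y\in C_z$ reach at least $V_z+\sigma$. Solutions with $y\in C_{1-z}$ earn no reward and reach at most $V_{1-z}$. All other solutions reach at most $V_\perp+2\sigma$. So the optimal $y$ lies in $C_z$.

Now concatenate $m=\lfloor\ell/4n\rfloor\ge\ell/(8n)$ independent copies, and set the remaining $f_i$ to zero. Consider a copy on which the decoder makes $Q'$ expected evaluations. Each evaluation tests at most one string for membership in one $\cN_j$. As in Appendix~\ref{sec:exact-lower}, the decoder ever tests a member with probability at most $2^{-q/2}Q'$. With all other randomness fixed, its runs for $z=0$ and $z=1$ coincide until it does so.

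Let $\hat z$ indicate which of $C_0,C_1$ is closer to the decoder's output for $y$, with ties resolved as $0$. It follows that $\Pr[\hat z\ne z]\ge(1-2^{-q/2}Q')/2$. If $\hat z\ne z$ and the optimum lies in $C_z$, the output has at least $\delta n/2$ errors in this copy. Summing over copies, a decoder with $Q$ expected evaluations makes at least
\[
\frac{\delta n}{2}\Big(0.3\,m-\frac{2^{-q/2}Q}{2}\Big)
\]
expected errors. If $Q\le2^{q/2}m/5$, this is at least $\delta\ell/80>\delta\ell/100$.
\end{proof}

\subsubsection{The case $1<\beta<2$}

Let $k$ be a large integer, and set
\[
b=\lceil k^{13/(2-\beta)}\rceil,\qquad n=2^kb,\qquad R=2k^8/b,\qquad H=28k^3R,\qquad\rho=1-1/k .
\]
For $0\le h\le k$ put $s_h=R\rho^{-h}$, so that $R\le s_h\le4R$. Divide the coordinates into $2^k$ blocks of length $b$. In each block we measure the noise score relative to its maximum, so it is at most zero.

\paragraph{Two random trees.} Each \emph{node} has a height $h$ and covers a dyadic interval of $2^h$ blocks. There are two roots, numbered $0$ and $1$, of height $k$. Every node has \emph{options} $j=1,2,\dots$ and its own independent unit-rate Poisson process $(P_j)$. Option $j$ has \emph{bonus} $-s_h\ln P_j$.

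If $h\ge1$, each option has two new child nodes, which cover the two halves of the interval. If $h=0$, each option is called a \emph{color} of the block and receives an independent $k^4$-sparse subset of $\{0,1\}^b$.

For a color, let $X$ be the larger of $-R$ and the best noise score in its set. For any other option, let $X$ be the sum of the values of its children. The \emph{value} of a node is the maximum, over its options, of $X$ plus the bonus.

Condition on $\eta$. We claim that a node of height $h$ covering $I$ has value $\mu_I-s_h\ln T$, where $T$ is standard exponential and $\mu_I$ depends only on $I$ and $\eta$. At height zero this follows from Lemma~\ref{lem:race}, with $\mu_I\in[-R,0]$. At height $h\ge1$, take the mark of an option to be its two subtrees. If its children cover $I',I''$ and have variables $T',T''$, then
\[
e^{X/s_h}=e^{(\mu_{I'}+\mu_{I''})/s_h}(T'T'')^{-\rho}.
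\]
The number $\gamma=\int_0^\infty t^{-\rho}e^{-t}\,dt$ is finite and at least $k/e\ge1$. So Lemma~\ref{lem:race} proves the claim by induction, with
\begin{equation}
\label{eq:super}
\mu_I=\mu_{I'}+\mu_{I''}+2s_h\ln\gamma\ \ge\ \mu_{I'}+\mu_{I''}.
\end{equation}
In particular, the two roots have the same center, which we call $\mu$, and their values fluctuate around it on the scale $R$.

\paragraph{Making the trees finite.} Delete each option whose arrival time exceeds $M=e^{5k^2}$, along with its descendants. Values continue to refer to the original trees. The expected number of retained nodes and colors is at most $(2M)^{k+2}\le e^{6k^3}$. We show that the following three events have probability tending to one as $k\to\infty$.

\smallskip\noindent
\emph{(E1) All options reached from either root by following winning options are retained, and both roots have value at least $\mu-H$.}

By Lemma~\ref{lem:race}, the two subtrees of a winning option are independent, and the law of each is tilted by $T^{-\rho}/\gamma$, where $T$ is the variable of its top node. Before tilting, $T$ is independent of the winning mark of that node, so the tilt does not change the law of this mark. By induction down the tree, at every non-root node reached through winning options, $T$ has density $t^{-\rho}e^{-t}/\gamma$. Hence
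\[
\Pr[T<e^{-2k^2}]\le ke^{-2k}/\gamma\le e^{1-2k},\qquad\Pr[T>2k]\le e^{-2k}.
\]
The same final bounds hold at the roots. Fewer than $2^{k+2}$ nodes are reached, so with probability tending to one they all have $T\in[e^{-2k^2},2k]$. The winning arrival time at a node is $Te^{(X-\mu_I)/s_h}$. This is at most $eT$ at height zero, and it equals $T(T'T'')^{-\rho}\gamma^{-2}$ at other heights. In both cases it is at most $2ke^{4k^2}\le M$. Each root has value at least $\mu-4R\ln(2k)\ge\mu-H$.

\smallskip\noindent
\emph{(E2) Every retained node covering $I$ has value at most $\mu_I+H$, and all retained bonuses lie in $[-H,H]$.}

Retained bonuses are at least $-4R\ln M\ge-H$. The upper bounds hold at any node with $T,P_1\ge e^{-7k^3}$. Whether a node is retained is independent of its own subtree. So the expected number of retained nodes that violate this condition is at most $2e^{6k^3}e^{-7k^3}$.

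\smallskip\noindent
\emph{(E3) For every retained color, the best string in its set has noise score at least $-R$ and lies in the set of no other retained color of that block.}

By Markov's inequality, at most $e^{7k^3}$ colors are retained, except with probability $e^{-k^3}$. The sets and $\eta$ are independent of the arrival times. Apply Lemma~\ref{lem:ties} with length $b$ and $\omega=2R$, for which $q=k^4$. A union bound shows that the remaining failure probability is at most $2e^{7k^3}e^{-k^4/4}+e^{14k^3}2^{-k^4/2}$.

\paragraph{Enforcing the trees locally.} Say that the string in a block \emph{has color $c$} if $c$ is the only retained color of that block whose set contains the string. A color determines a root, and it determines an option for each dyadic interval containing its block. Two adjacent colored blocks are \emph{consistent} if they determine the same root and the same options for all dyadic intervals that contain both. A \emph{defect} is an uncolored block or an inconsistent adjacent pair.

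Define $F(y)$ as follows. For each dyadic interval whose first block is colored, add the bonus of the option which that block determines for the interval, clipped to $[-H,H]$. Then subtract $J=(4k+9)H$ for each defect. Group the bonuses by the first blocks of their intervals and the defects by their last blocks. Each resulting term depends on two adjacent blocks, and its oscillation is at most
\begin{equation}
\label{eq:height}
2(k+1)H+J=O(k^{12}/b)\le\kappa b^{1-\beta}
\end{equation}
for large $k$, since $b^{2-\beta}\ge k^{13}$. So $F$ is a single layer of scale $b$. Let $C_z$ be the set of strings with no defect and with root $z$. Strings in $C_0$ and $C_1$ differ in every block.

Assume (E1)--(E3), so that clipping has no effect. Call a dyadic interval \emph{clean} if no defect lies entirely within it. The blocks of a clean interval $I$ all determine the same node covering $I$, and they select options consistently below it. Hence their noise scores, plus the bonuses of $I$ and its dyadic subintervals, sum to at most the value of that node, which is at most $\mu_I+H$. By (E1) and (E3), the value of root $z$ is attained by a string in $C_z$. Therefore $V_0,V_1\in[\mu-H,\mu+H]$.

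Now let a string have $u\ge1$ defects. At most $u(k+1)$ dyadic intervals are not clean, and each contributes a bonus of at most $H$. Every maximal clean interval is a half of one of these, so there are at most $2u(k+1)$ maximal clean intervals. Together with at most $u$ uncolored blocks, they partition the sequence. An uncolored block $I$ has noise score at most $0\le\mu_I+H$. By \eqref{eq:super}, the centers of the parts sum to at most $\mu$. The score of the string is thus at most
\[
\mu+4u(k+1)H-uJ\le\mu-5H .
\]
This proves (ii) with $\sigma=3H$.

Take $\delta=1/b$ and $D=2^{\lfloor k/\beta\rfloor}b$, which divides $n$ because $\beta>1$. Then (i) holds. Property (iii) holds because $2\sigma D^\beta/n\le6Hb^{\beta-1}\le\kappa$ by \eqref{eq:height}. Finally,
\[
D\omega=2\sigma D^2/n=336\,k^{11}\,2^{2\lfloor k/\beta\rfloor-k},
\]
so $q\ge2^{k(1/\beta-1/2)}$. Since $\beta<2$ and $\ln n=O(k)$, Lemma~\ref{lem:reduction} applies for large $k$. It gives $Q_{1/(100b)}(\ell)\ge\ell\exp(e^{c'k})$ for all $\ell\ge4n$, with a constant $c'>0$.

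Given a small $\epsilon$, take the largest $k$ with $100b\le1/\epsilon$. Then $k=\Theta(\epsilon^{-(2-\beta)/13})$ and $4n\le e^{1/\epsilon}$. This proves part (a).

\subsubsection{The case $0<\beta<1$}

Here we need $\delta$ to stay bounded away from zero, so we use codes at many scales.

\begin{defn}[Balanced code]
A $(b,N,\delta,R)$-code is a random layered score $F$ on $\{0,1\}^b$ with fixed scales, together with nonempty sets $C_1,\dots,C_N$ at pairwise Hamming distance at least $\delta b>0$, all independent of $\eta$, such that $\bbE e^{W/R}\le2$ for
\[
W=\max_y\big(F(y)+\ip{\eta}{y}\big)-\min_c\max_{y\in C_c}\big(F(y)+\ip{\eta}{y}\big).
\]
\end{defn}

\begin{lem}
\label{lem:concat}
Suppose a $(b,N,\delta,R)$-code exists and $\alpha=5/\ln N<1$. Let $m\ge10$ and $N'\le e^{m/2}$, and suppose $6mR\le\kappa(mb)^{1-\beta}$. Then there is an $(mb,N',(1-\alpha)\delta,8R\log_2(12N'))$-code. Its top layer is a single term of oscillation at most $6mR$.
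\end{lem}
\begin{proof}
Put independent copies of the given code on $m$ blocks. Measure scores relative to the sum of the $m$ separate optima. For a word $w\in[N]^m$, let $C_w$ be the set of strings whose $i$th block lies in the set numbered $w_i$ of the $i$th copy, for every $i$. The best score $X(w)$ in $C_w$ lies in $[-\sum_iW_i,0]$. Put
\[
X'(w)=\max\{X(w),-2mR\},\qquad Y=\max\Big\{0,\sum_iW_i-2mR\Big\}.
\]
Then $X'-Y\le X\le X'$, and $\bbE e^{Y/R}\le1+2^me^{-2m}\le2$.

At most $2^mN^{(1-\alpha)m}$ words lie at distance less than $(1-\alpha)m$ from a given word. A greedy choice therefore gives a set of at least $N^{\alpha m}2^{-m}\ge e^{4m}$ words at pairwise distance at least $(1-\alpha)m$. For each $c\in[N']$, draw an independent unit-rate Poisson process $(P_{c,j})$, marked by independent uniform words $w_{c,j}$ from this set. Retain the arrivals up to time $me^m$. Let $\mathcal E$ be the event that every $P_{c,1}$ lies in $[e^{-m},m]$ and all retained words are distinct. It fails with probability at most
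\[
2N'e^{-m}+(N'me^m)^2e^{-4m}\le1/2 .
\]

We define the new code under the law conditioned on $\mathcal E$, which preserves independence from $\eta$. Its set numbered $c$ is the union of the sets $C_{w_{c,j}}$ over retained $j$. These unions are nonempty and have the required distance. The new layer has scale $mb$. It equals $-2R\ln P_{c,j}$ on each retained $C_{w_{c,j}}$ and $-2mR$ elsewhere, so its values lie in $[-4mR,2mR]$.

To bound the new gap $W'$, first work without conditioning on $\mathcal E$. Given the copies and $\eta$, Lemma~\ref{lem:race} shows that
\[
U_c=\max_j\big(X'(w_{c,j})-2R\ln P_{c,j}\big)=\mu-2R\ln T_c ,
\]
where each $T_c$ is standard exponential and $\mu\in[-2mR,0]$ does not depend on $c$. An arrival later than $e^mP_{c,1}$ cannot win, because $X'\in[-2mR,0]$. So on $\mathcal E$ the winner is retained, and the best score in the new set numbered $c$ lies in $[U_c-Y,U_c]$. Strings outside all the new sets score at most $-2mR\le\mu$. Hence, on $\mathcal E$, we have $W'\le Y+4R\max_c|\ln T_c|$, and so
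\[
e^{W'/(8R)}\le e^{Y/R}\sum_c\big(T_c^{1/2}+T_c^{-1/2}\big).
\]
Since $\bbE[T_c^{1/2}+T_c^{-1/2}]=3\sqrt\pi/2<3$, the right side has expectation at most $6N'$. Conditioning on $\mathcal E$ raises this to at most $12N'$. Jensen's inequality, with exponent $1/\log_2(12N')$, completes the proof.
\end{proof}

We apply the lemma at stages $i=i_0,i_0+1,\dots$, where $i_0$ is a large constant. Let $\chi=\lceil3/(1-\beta)\rceil$ and $N_i=2^{i^2}$, and let $m_i$ be either $i^\chi$ or $2i^\chi$. Then $N_{i+1}\le e^{m_i/2}$, $b_{i+1}=m_ib_i$ and $R_{i+1}\le16i^2R_i$. The oscillation condition of the lemma holds if
\[
\nu_i=6R_i(2i^\chi)^\beta/b_i^{1-\beta}\le\kappa .
\]
We have $\nu_{i+1}/\nu_i\le16i^2(1+1/i)^{\chi\beta}i^{-3}\le1/2$, so it suffices to check this at stage $i_0$.

For the initial code take $F=0$, and let the first $i_0^2$ bits of a string name its set. Then $W\le i_0^2$, so we may take $R_{i_0}=2i_0^2$ and $\delta_{i_0}=1/b_{i_0}$ for any length $b_{i_0}\ge i_0^2$. Choose the constant $b_{i_0}$ so large that $\nu_{i_0}\le\kappa$. The construction now continues indefinitely, with $\nu_i\to0$. Because $\sum_i1/\ln N_i<\infty$, the relative distances stay above a constant $\delta>0$.

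Let $B_i$ be the smallest length available at stage $i$. The choices of the $m_i$ make every length $2^jB_i$ with $0\le j\le i-i_0$ available. For large $i$ we have $B_{i+1}=i^\chi B_i\le2^{i-i_0}B_i$. So for every large $\ell$ there is a code of length $n\in(\ell/8,\ell/4]$. Its parameter $R$ and the oscillation of its top layer are both $o(n^{1-\beta})$.

Rename two of its sets $C_0$ and $C_1$, and put $\sigma=\kappa n^{1-\beta}/4$. In the top layer, subtract $3\sigma$ from all strings outside $C_0\cup C_1$. For large $n$ this is still a layer of scale $n$. By Markov's inequality, the gap $W$ of the code before this change is less than $\sigma$ with probability at least $0.9$, and $W<\sigma$ implies the inequalities in (ii). We therefore have an $(n,n,\delta,\sigma)$-amplifier with $q=\lfloor\sqrt{2\sigma n}/2\rfloor=\Omega(\ell^{1-\beta/2})$. Lemma~\ref{lem:reduction} proves part (b) with $\epsilon_0=\delta/100$.\qed

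\begin{thebibliography}{26}

\bibitem[Aizenman and Wehr(1990)]{aizenman90}
M.~Aizenman and J.~Wehr. Rounding effects of quenched randomness on first-order phase transitions. \emph{Communications in Mathematical Physics}, 130, 1990.

\bibitem[Beier and V\"ocking(2004)]{beier04}
R.~Beier and B.~V\"ocking. Random knapsack in expected polynomial time. \emph{Journal of Computer and System Sciences}, 69(3), 2004.

\bibitem[Beier and V\"ocking(2006)]{beier06}
R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35(4), 2006.

\bibitem[Borst et~al.(2020)]{borst20}
S.~Borst, D.~Dadush, S.~Huiberts, and S.~Tiwari. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346, 2020.

\bibitem[Chen et~al.(2018)]{chen18}
Y.~Chen, S.~Gilroy, A.~Maletti, J.~May, and K.~Knight. Recurrent neural networks as weighted language recognizers. In \emph{Proc. NAACL}, 2018.

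\bibitem[Dario et~al.(2021)]{dario21}
P.~Dario, M.~Harel, and R.~Peled. Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711, 2021.

\bibitem[Derrida and Griffiths(1989)]{derrida89}
B.~Derrida and R.~B. Griffiths. Directed polymers on disordered hierarchical lattices. \emph{Europhysics Letters}, 8(2), 1989.

\bibitem[Dymetman et~al.(2012)]{dymetman12}
M.~Dymetman, G.~Bouchard, and S.~Carter. The OS* algorithm: a joint approach to exact optimization and sampling. arXiv:1207.0742, 2012.

\bibitem[Enarvi et~al.(2017)]{enarvi17}
S.~Enarvi, P.~Smit, S.~Virpioja, and M.~Kurimo. Automatic speech recognition with very large conversational Finnish and Estonian vocabularies. arXiv:1707.04227, 2017.

\bibitem[Forney(1966)]{forney66}
G.~D. Forney. \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem[Globerson et~al.(2014)]{globerson14}
A.~Globerson, T.~Roughgarden, D.~Sontag, and C.~Yildirim. Tight error bounds for structured prediction. arXiv:1409.5834, 2014.

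\bibitem[Kalai and Vempala(2005)]{kalai05}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem[Lang et~al.(2021)]{lang21}
H.~Lang, A.~Reddy, D.~Sontag, and A.~Vijayaraghavan. Beyond perturbation stability: LP recovery guarantees for MAP inference on noisy stable instances. arXiv:2103.00034, 2021.

\bibitem[Lember and Koloydenko(2010)]{lember10}
J.~Lember and A.~Koloydenko. A constructive proof of the existence of Viterbi processes. \emph{IEEE Transactions on Information Theory}, 56(4), 2010.

\bibitem[Maddison et~al.(2014)]{maddison14}
C.~Maddison, D.~Tarlow, and T.~Minka. A* sampling. In \emph{Proc. NIPS}, 2014.

\bibitem[Mulmuley et~al.(1987)]{mulmuley87}
K.~Mulmuley, U.~Vazirani, and V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1), 1987.

\bibitem[Pachet and Roy(2026)]{pachet26}
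F.~Pachet and P.~Roy. Hidden biases in conditioning autoregressive models. arXiv:2604.07855, 2026.

\bibitem[Pajor(1985)]{pajor85}
A.~Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.

\bibitem[Raphael(2001)]{raphael01}
C.~Raphael. Coarse-to-fine dynamic programming. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 23(12), 2001.

\bibitem[Ruelle(1968)]{ruelle68}
D.~Ruelle. Statistical mechanics of a one-dimensional lattice gas. \emph{Communications in Mathematical Physics}, 9, 1968.

\bibitem[Ruelle(1987)]{ruelle87}
D.~Ruelle. A mathematical reformulation of Derrida's REM and GREM. \emph{Communications in Mathematical Physics}, 108, 1987.

\bibitem[Rush and Petrov(2012)]{rush12}
A.~Rush and S.~Petrov. Vine pruning for efficient multi-pass dependency parsing. In \emph{Proc. NAACL}, 2012.

\bibitem[Spielman and Teng(2004)]{spielman04}
D.~Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 2004.

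\bibitem[Stahlberg and Byrne(2019)]{stahlberg19}
F.~Stahlberg and B.~Byrne. On NMT search errors and model errors: cat got your tongue? In \emph{Proc. EMNLP}, 2019.

\bibitem[Weiss and Taskar(2010)]{weiss10}
D.~Weiss and B.~Taskar. Structured prediction cascades. In \emph{Proc. AISTATS}, 2010.

\bibitem[Weiss et~al.(2012)]{weiss12}
D.~Weiss, B.~Sapp, and B.~Taskar. Structured prediction cascades. arXiv:1208.3279, 2012.

\end{thebibliography}

\end{document}
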